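# Team Path Checking with One Trace per Clause

Claude

*Autonomous unpublished manuscript*

## Abstract

Krebs, Meier, Virtema, and Zimmermann proved that it is PSPACE-complete to decide whether a finite team of ultimately periodic traces satisfies an LTL formula under synchronous team semantics. We give a short, self-contained proof of this theorem. The new part is the lower bound: each clause of a quantified Boolean formula becomes one trace of period two, and each quantifier becomes one $\mathsf F$ or $\mathsf G$ followed by one disjunction. Like the original reduction, this one uses a number of atomic propositions that grows with the input. We also show that a single proposition suffices when longer periods and further connectives are allowed.

## 1 Introduction

Some requirements on a system concern its executions jointly. For instance, whether all executions are idle at one common moment cannot be determined by asking of each execution whether it is ever idle. Clarkson and Schneider [1] call such requirements *hyperproperties*. A basic algorithmic task is to evaluate a hyperproperty on a given finite set of executions.

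**Team Semantics.** In team semantics, which goes back to Hodges [6] and Väänänen [13], a formula is evaluated on a set of objects, called a team. Krebs, Meier, Virtema, and Zimmermann [8] applied this idea to Linear Temporal Logic (LTL) in order to specify hyperproperties. In their synchronous semantics, temporal operators advance all traces of a team by the same amount, and a disjunction divides the team between its two sides. Their main theorem says that *path checking*, the evaluation of a formula on a finite team of ultimately periodic traces, is PSPACE-complete. For a single trace, the problem is solvable in polynomial time [11].

Most of the work in [8] lies in the lower bound, a reduction from quantified Boolean formulas that stores a truth assignment in the team. It uses two traces per variable, one more per universal variable, and three per clause. A universal quantifier is translated into a formula of the form
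$$\bigl(\$\lor(\lnot q_i\,\mathsf U\,q_i)\lor \mathsf F[\#\land \mathsf X\psi]\bigr)\,\mathsf U\,\#,$$
where two marker propositions keep traces of periods three and six aligned. The matrix and the two kinds of quantifier each need their own correctness argument. The extended version [9] retains this construction, and we are not aware of a simpler proof in the literature.

**Our Contribution.** We prove the same theorem without storing an assignment. Instead, the team consists of *the clauses that are not yet satisfied*, and a truth value is the *parity of the current time*. Both parities are always available in the future, so $\mathsf F$ and $\mathsf G$ act directly as $\exists$ and $\forall$. After each choice, a disjunction discards the clauses that have just been satisfied. For example, the prefix $\exists x_1\forall x_2\exists x_3$ becomes
$$\mathsf F\bigl(p_1\lor \mathsf G\bigl(p_2\lor \mathsf F(p_3\lor q)\bigr)\bigr),$$
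where $q$ holds nowhere and thus demands that no clause is left. A value is never consulted again after it is chosen. We therefore need no traces for variables, no markers, no realignment of time, and no gadget for the matrix. One induction step covers both quantifiers (Lemma 2).

Several ingredients have precedents. Encoding a truth value by the moment at which an eventuality is fulfilled appears in [8] and, earlier, in the work of Krebs, Meier, and Virtema on team CTL [7]. Feng, Lohrey, and Quaas [4] simulate quantifiers by temporal operators that choose between two positions of a data word. Keeping one token per clause until the clause is satisfied is the idea behind Eppstein's reduction for reset words [3]; Fominykh, Martyugin, and Volkov [5] give a game version for quantified formulas. What we add is the observation that synchronous LTL performs this elimination directly on traces of period two. The upper bound (Lemma 4) is essentially the algorithm of [8], and we prove it for completeness. The only external result we use is the PSPACE-hardness of quantified Boolean formulas.

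## 2 Preliminaries

Let $\mathrm{AP}$ be a countably infinite set of atomic propositions, as in [9]. Each input mentions only finitely many of them. The paper [8] declares $\mathrm{AP}$ to be a fixed finite set, although its reduction uses unboundedly many propositions. Section 5 proves the theorem under that stricter convention too.

**Computational Complexity.** Hardness refers to polynomial-time many-one reductions. The problem QBF-VAL asks whether a closed formula $Q_1x_1\cdots Q_nx_n\,\chi$ is true, where $Q_i\in\{\exists,\forall\}$, the variables $x_i$ are distinct, and $\chi$ is in conjunctive normal form. It is PSPACE-complete [12]. We regard clauses as sets of literals.

**Traces.** A *trace* is an infinite sequence $t=t(0)t(1)\cdots$ of subsets of $\mathrm{AP}$, and a *team* is a set of traces. We write $t[k,\infty)=t(k)t(k+1)\cdots$ and $T[k,\infty)=\{t[k,\infty)\mid t\in T\}$. A pair $(u,v)$ of finite words with $v$ non-empty encodes the *ultimately periodic* trace $uv^\omega$. We say that $v^\omega$ has *period* $|v|$. A *finite team encoding* is a finite list of such pairs.

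**Team Semantics for LTL.** Formulas are generated by
$$\varphi::=p\mid\lnot p\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid \mathsf X\varphi\mid \mathsf F\varphi\mid \mathsf G\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi\qquad(p\in\mathrm{AP}).$$
Throughout, $\models$ on teams denotes the synchronous semantics of [8]:

$$
\begin{array}{lll}
T\models p &\text{if}& p\in t(0)\text{ for all }t\in T,\\
T\models \lnot p &\text{if}& p\notin t(0)\text{ for all }t\in T,\\
T\models \psi\land\varphi &\text{if}& T\models\psi\text{ and }T\models\varphi,\\
T\models \psi\lor\varphi &\text{if}& T_1\models\psi\text{ and }T_2\models\varphi\text{ for some }T_1,T_2\text{ with }T_1\cup T_2=T,\\
T\models \mathsf X\varphi &\text{if}& T[1,\infty)\models\varphi,\\
T\models \mathsf F\varphi &\text{if}& \exists d\ge0:\ T[d,\infty)\models\varphi,\\
T\models \mathsf G\varphi &\text{if}& \forall d\ge0:\ T[d,\infty)\models\varphi,\\
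T\models \psi\,\mathsf U\,\varphi &\text{if}& \exists d\ge0:\ \bigl(T[d,\infty)\models\varphi\text{ and }\forall d'<d:\ T[d',\infty)\models\psi\bigr),\\
T\models \psi\,\mathsf R\,\varphi &\text{if}& \forall d\ge0:\ \bigl(T[d,\infty)\models\varphi\text{ or }\exists d'<d:\ T[d',\infty)\models\psi\bigr).
\end{array}
$$

A pair $(T_1,T_2)$ with $T_1\cup T_2=T$ is a *split* of $T$, and $\lor$ is also called *splitjunction*. We study the following problem.

> **Problem:** Team path checking ($\mathrm{TPC}^{\mathrm s}$).
>
> **Input:** An LTL formula $\varphi$ and a finite team encoding of a team $T$.
>
> **Question:** Does $T\models\varphi$ hold?

## 3 Basic Properties

We need two standard facts. The first is downward closure [8]. The second says that a splitjunction with a proposition acts as a filter; compare the conditioning of teams in [10, Section 2.2].

**Lemma 1.** *Let $T$ be a team, $\varphi$ a formula, and $p\in\mathrm{AP}$.*

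1. *If $T\models\varphi$ and $T'\subseteq T$, then $T'\models\varphi$.*
2. *$T\models p\lor\varphi$ if and only if $\{t\in T\mid p\notin t(0)\}\models\varphi$.*

*Proof.* 1. Use induction on $\varphi$. Literals and conjunctions are immediate. A split $(T_1,T_2)$ of $T$ gives the split $(T_1\cap T',T_2\cap T')$ of $T'$. For the temporal operators, the same choices of $d$ and $d'$ work for $T'$, since $T'[k,\infty)\subseteq T[k,\infty)$ for all $k$.

2\. Let $T'=\{t\in T\mid p\notin t(0)\}$. If $T'\models\varphi$, use the split $(T\setminus T',T')$. Conversely, if a split $(T_1,T_2)$ satisfies $T_1\models p$ and $T_2\models\varphi$, then $T'\subseteq T_2$, and part 1 applies. ∎

## 4 Classification of Path Checking Under Synchronous Semantics

We begin with the lower bound.

**Lemma 2.** *$\mathrm{TPC}^{\mathrm s}$ is PSPACE-hard. With unboundedly many propositions available, this holds already for traces of period two and formulas built from propositions using only $\lor$, $\mathsf F$, and $\mathsf G$.*

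*Proof.* Let $\Phi=Q_1x_1\cdots Q_nx_n\,\chi$ be an instance of QBF-VAL with $\chi=C_1\land\dots\land C_m$. Take distinct propositions $p_1,\dots,p_n,q$. For each clause $C_j$, define the trace
$$t_j:=\bigl(\{p_i\mid \lnot x_i\in C_j\}\ \{p_i\mid x_i\in C_j\}\bigr)^\omega .$$
Thus $q$ occurs on no trace, and
$$p_i\in t_j(\ell)\iff\text{setting $x_i$ to $\ell\bmod 2$ makes a literal of $C_j$ true.}\tag{1}$$
Define formulas $\varphi_n,\dots,\varphi_0$ by
$$\varphi_n:=q,\qquad
\varphi_{i-1}:=\begin{cases}\mathsf F(p_i\lor\varphi_i)&\text{if }Q_i=\exists,\\ \mathsf G(p_i\lor\varphi_i)&\text{if }Q_i=\forall.\end{cases}$$
The reduction outputs $\varphi_0$ and the team $\{t_1,\dots,t_m\}$, which takes polynomial time.

For correctness, let $\Phi_i:=Q_{i+1}x_{i+1}\cdots Q_nx_n\,\chi$. For an assignment $I$ of $x_1,\dots,x_i$, let
$$T_I:=\{t_j\mid I\text{ makes no literal of }C_j\text{ true}\}.$$
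We claim that for every $0\le i\le n$, every such $I$, and every $k\ge0$,
$$T_I[k,\infty)\models\varphi_i\iff I\models\Phi_i .$$
For $i=k=0$, this says that $\{t_1,\dots,t_m\}\models\varphi_0$ if and only if $\Phi$ is true, as required. We prove the claim by downward induction on $i$.

**Induction basis.** Let $i=n$. As $q$ occurs nowhere, $T_I[k,\infty)\models q$ holds exactly when $T_I$ is empty, that is, when $I$ satisfies every clause.

**Induction step.** Assume the claim for some $i\ge 1$, and let $I$ assign $x_1,\dots,x_{i-1}$. For $\ell\ge0$, put $I_\ell:=I[x_i\mapsto \ell\bmod 2]$. By (1), the traces of $T_I[\ell,\infty)$ whose first letter lacks $p_i$ form exactly the team $T_{I_\ell}[\ell,\infty)$. Lemma 1(2) and the induction hypothesis give
$$T_I[\ell,\infty)\models p_i\lor\varphi_i\iff T_{I_\ell}[\ell,\infty)\models\varphi_i\iff I_\ell\models\Phi_i .$$
Hence
$$T_I[k,\infty)\models\varphi_{i-1}\iff Q_i\,\ell\ge k:\ I_\ell\models\Phi_i\iff I\models Q_ix_i\,\Phi_i ,$$
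where the last step holds because there are both even and odd $\ell\ge k$. Since $Q_ix_i\,\Phi_i=\Phi_{i-1}$, the claim follows. ∎

**Example 3.** The clauses $x_1\lor x_2$ and $\lnot x_1\lor\lnot x_2$ yield the traces $(\emptyset\,\{p_1,p_2\})^\omega$ and $(\{p_1,p_2\}\,\emptyset)^\omega$. At any time, $p_1$ filters out exactly one of them, and the other carries $p_2$ at every second position. So the team satisfies $\mathsf G(p_1\lor \mathsf F(p_2\lor q))$ but not $\mathsf F(p_1\lor \mathsf G(p_2\lor q))$. Correspondingly, the conjunction of the two clauses is true under $\forall x_1\exists x_2$ and false under $\exists x_1\forall x_2$.

For the upper bound, we follow [8] and evaluate the semantics recursively.

**Lemma 4.** *$\mathrm{TPC}^{\mathrm s}$ is in PSPACE.*

*Proof.* Let the input consist of $\varphi$ and the traces $t_j=u_jv_j^\omega$ for $1\le j\le m$. Put $L:=\prod_j|v_j|$ and $B:=L+\sum_j|u_j|$. Both numbers have polynomially many bits. For $J\subseteq\{1,\dots,m\}$ and $k\ge0$, let
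$$T(J,k):=\{t_j[k,\infty)\mid j\in J\}.$$
These teams have three properties.

- **(a)** The splits of $T(J,k)$ are exactly the pairs $(T(J_1,k),T(J_2,k))$ with $J_1\cup J_2=J$. Indeed, given a split $(T_1,T_2)$, take $J_r=\{j\in J\mid t_j[k,\infty)\in T_r\}$.
- **(b)** $T(J,k)[d,\infty)=T(J,k+d)$.
- **(c)** If $d\ge B$, then $T(J,k+d)=T(J,k+d-L)$. This is because $k+d-L\ge|u_j|$ and $|v_j|$ divides $L$, for every $j$.

Suppose that $d\ge B$ witnesses an $\mathsf F$- or $\mathsf U$-formula on $T(J,k)$. Then so does $d-L$, since it leads to the same team and the range of $d'$ only shrinks. For the same reason, if $d\ge B$ refutes a $\mathsf G$- or $\mathsf R$-formula, then so does $d-L$. In all four cases we may therefore restrict $d$ to $d<B$.

To decide $T(J,k)\models\psi$, follow the semantic clause for $\psi$. Loop over the pairs $J_1,J_2$ or over the numbers $d'<d<B$, as appropriate, and make the recursive calls one after another in the same space. A literal is checked by looking up $t_j(k)$ for each $j\in J$, which needs at most one division with remainder by $|v_j|$.

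Start with $J=\{1,\dots,m\}$, $k=0$, and $\psi=\varphi$. The recursion depth is at most the length $|\varphi|$ of the formula, so $k\le|\varphi|\cdot B$ throughout. Each call stores a subformula and a constant number of index sets and binary counters. The total space is polynomial. ∎

The two lemmas together give the theorem of Krebs, Meier, Virtema, and Zimmermann.

**Theorem 5.** *$\mathrm{TPC}^{\mathrm s}$ is PSPACE-complete with respect to polynomial-time many-one reductions.*

## 5 Extension to a Single Proposition

The proof of Theorem 5 is complete. We now strengthen the result by fixing the set of propositions. As in classical LTL [2], the method is to replace propositions by formulas over a single proposition. Here, the period of a trace will identify its clause.

**Theorem 6.** *$\mathrm{TPC}^{\mathrm s}$ remains PSPACE-complete when formulas and traces use only one proposition $p$. Hence it is PSPACE-complete over every fixed non-empty finite set of propositions.*

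*Proof.* Lemma 4 gives membership. For hardness, take $t_1,\dots,t_m$ and $\varphi_0$ from the proof of Lemma 2, and define $T(J,k)$ as in Lemma 4. Put
$$P_j:=2(m+j),\qquad s_j:=\bigl(\{p\}\,\emptyset^{P_j-1}\bigr)^\omega,\qquad S(J,k):=\{s_j[k,\infty)\mid j\in J\}.$$
Properties (a) and (b) hold for the teams $S(J,k)$ as well. Since all $P_j$ lie in the interval $(2m,4m]$, none of them divides another.

For $1\le j\le m$ and $0\le d<P_j$, let $\beta_{j,d}:=\mathsf X^d(p\land \mathsf X^{P_j}p)$. The team $S(J,k)$ satisfies $\beta_{j,d}$ exactly when, for each $h\in J$, the number $P_h$ divides both $k+d$ and $k+d+P_j$. That is,
$$S(J,k)\models\beta_{j,d}\iff\text{for each }h\in J:\ h=j\text{ and }P_h\text{ divides }k+d.\tag{2}$$

For $a\in\{p_1,\dots,p_n,q\}$, let $a^*$ be the splitjunction of all $\beta_{j,d}$ with $a\in t_j(d)$. If there are none, let $a^*:=p\land\lnot p$, which only the empty team satisfies. By (a) and (2), $S(J,k)\models a^*$ if and only if every $h\in J$ has some $d<P_h$ such that $P_h$ divides $k+d$ and $a\in t_h(d)$. Exactly one $d<P_h$ meets the divisibility condition. As $P_h$ is even, this $d$ has the parity of $k$, so $t_h(d)=t_h(k)$. Therefore
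$$S(J,k)\models a^*\iff T(J,k)\models a .$$

Let $\psi^*$ result from $\psi$ by replacing every proposition $a$ with $a^*$. By induction on the subformulas $\psi$ of $\varphi_0$, we have $S(J,k)\models\psi^*$ if and only if $T(J,k)\models\psi$, for all $J$ and $k$. We have just proved the atomic case. The case of $\lor$ follows from (a), and the cases of $\mathsf F$ and $\mathsf G$ follow from (b).

In particular, $\{s_1,\dots,s_m\}\models\varphi_0^*$ if and only if $\Phi$ is true. Each $a^*$ has $O(m^2)$ disjuncts of length $O(m)$, so the new instance is computable in polynomial time. ∎

The restrictions in Lemma 2 and Theorem 6 cannot be combined unless P = PSPACE. Over a fixed finite set of propositions there are only constantly many teams of traces of period two, and this family is closed under subteams and suffixes. One can then tabulate in polynomial time which of these teams satisfy which subformulas.

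## 6 Conclusion

The PSPACE-hardness of synchronous team path checking comes from two features of the logic: $\mathsf F$ and $\mathsf G$ choose one bit for all traces at once, and a splitjunction records the effect of that choice by discarding traces. We close with two questions that our arguments do not answer.

1. Theorem 6 uses long chains of $\mathsf X$-operators. What is the complexity of path checking over a single proposition if $\mathsf F$ and $\mathsf G$ are the only temporal operators?
2. A finite Kripke structure can generate exponentially or infinitely many traces. Can clause elimination on such teams give a lower bound beyond PSPACE for the general model checking problem posed in [8, 9]?
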